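\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,booktabs,algorithmic}
\usepackage[ruled]{algorithm}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf{T}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bf Tight Round Complexity of Distributed Nonconvex Optimization on Every Undirected Network, with Gradient Oracles in High Dimension and Unrestricted Messages}
\author{Claude}
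\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many communication rounds a given network needs to find an $\epsilon$-stationary point of a sum of nonconvex functions, when node $i$ has gradient access to an $M_i$-smooth function. The dimension may be arbitrarily large, messages are unrestricted, and the number of queries is subexponential in the dimension. The rate of Chebyshev-accelerated methods is optimal for worst-case networks, but can be far from optimal on a given one. For every connected undirected graph and all $M_1,\dots,M_N$, we show that the complexity is $\Theta(\sW\Delta/\epsilon)$, up to an additive term of the order of the diameter. Here $\Delta$ is the initial gap, the constants are universal, and $\sW$ is a sum of two explicit terms. The first is proportional to the radius up to which zero-sum Gaussian masks can hide the network average. The second measures how smoothness is spread over distance scales. Neither is captured by the usual lower-bound argument with two distant groups of nodes: that argument loses an unbounded factor on some vertex expanders, and a factor $\Theta(\sqrt{\log\log N})$ on a path with $M_i=i^{-2}$.
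\end{abstract}

\section{INTRODUCTION}
In networked learning and control, $N$ agents often have to find a stationary point of the sum of their nonconvex costs while talking only to their neighbors. When latency dominates, the running time is the number of communication rounds. It is therefore natural to ask how many rounds a given network requires.

Gradient tracking \cite{next} and proximal primal-dual methods \cite{proxpda} solve this problem at a sublinear rate. With Chebyshev acceleration, the number of rounds becomes proportional to $\bar M\sqrt\gamma$, where $\bar M$ is the largest local smoothness constant and $\gamma$ is the condition number of the graph Laplacian \cite{sunhong,adapd}. Ou and Lu \cite{oulu} obtain this rate with their method RPP-CA while perturbing the local variables that are sent, with the aim of protecting privacy. Zero-sum masks serve the same aim in \cite{gupta}. The matching lower bounds split a chain-like function between two distant groups of nodes in a specially chosen graph \cite{sunhong,ludesa}, following the convex case \cite{arjevani,scaman}.

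However, these results do not give the complexity of a particular network. Unequal smoothness constants are treated through a weighted Laplacian in \cite{sunhong} and used to speed up convergence in \cite{chen}, without matching bounds on all graphs. Tyurin and Richt\'arik \cite{tyurin24} prove tight bounds on arbitrary graphs when only the sum is assumed smooth, and the diameter then governs the cost; bandwidth limits are studied in \cite{tyurin26}. When each local function is smooth, as in \cite{sunhong,adapd,oulu}, neither parameter is the right one. The diameter is too large on an expander, and $\sqrt\gamma$ is too large on two cliques joined by an edge.

In this paper, we find the right parameter for algorithms that access their functions through gradient oracles, work in arbitrarily high dimension, and may send messages of any length. It links the two themes of \cite{oulu}, masking and acceleration. The contributions are listed below.
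\begin{itemize}
\item[1)] For every connected undirected graph and all smoothness constants, the round complexity is $\Theta(\sW\Delta/\epsilon)$ up to an additive $\mathcal O(D)$, where $D$ is the diameter and $\sW$ is defined in \eqref{W} (Theorem~\ref{main}, Table~\ref{tab}). The lower bound covers randomized algorithms with subexponentially many queries and makes no span assumption.
\item[2)] We prove a duality between masking and acceleration. If zero-sum masks can hide the average from balls of a given radius, they yield a hard optimization problem. If they cannot, a contracting mixing matrix of that radius exists on nodes that carry at least half of the total smoothness.
\item[3)] We give a deterministic algorithm, \emph{Predictive Hosted Tracking} (PHT), that attains the bound. It compensates the delays of distant nodes so that errors from different distance scales are nearly orthogonal.
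\item[4)] We show that the two-group argument is not tight. It loses an unbounded factor on some vertex expanders with equal $M_i$, and a factor $\Theta(\sqrt{\log\log N})$ on a path with $M_i=i^{-2}$.
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
Result & Rounds$\,\times\,\epsilon/\Delta$ & Always tight\\
\midrule
Chebyshev methods \cite{sunhong,adapd,oulu} & $\mathcal O(N\bar M\sqrt\gamma)$ & no\\
Two-group argument & $\Omega(\sS)$ & no\\
\textbf{PHT and Theorem~\ref{main}} & $\Theta(\sW)$ & yes\\
\bottomrule
\end{tabular}
\caption{Bounds for small $\epsilon$ in the normalization of Section~\ref{sec:problem}, omitting terms that depend on the initial gradients. The first row uses short messages; PHT may use long ones.}
\label{tab}
\end{table}

Section~\ref{sec:problem} defines the model and $\sW$, and Section~\ref{sec:alg} develops PHT. Section~\ref{sec:conv} states the upper and lower bounds, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

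\emph{Notations:} The letters $c,C$ denote positive universal constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-one vector, and $\|x\|_\pi^2=\sum_v\pi_v\|x_v\|^2$ for a probability vector $\pi$. The restriction of a sequence $a$ to a set $I$ is $a_I$. An interval of length $m$ is a set of $m$ consecutive integers.

\section{PROBLEM FORMULATION}\label{sec:problem}
Consider a connected undirected graph $\mathcal G=(\V,\mathcal E)$ with $N\ge2$ nodes, hop distance $\dist$ and diameter $D$. Let $\Ball(v,r)=\{i:\dist(i,v)\le r\}$. Node $i$ holds $f_i:\R^d\to\R$, and the goal is an \emph{$\epsilon$-stationary point}, that is, a point $x$ with
\begin{equation}
\|\nabla f(x)\|^2\le\epsilon,\qquad f=\sum_{i\in\V}f_i .
\end{equation}

\begin{assumption}\label{as1}
Each $f_i$ is $M_i$-smooth, i.e., $\nabla f_i$ is $M_i$-Lipschitz, where $M_i>0$.
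\end{assumption}
\begin{assumption}\label{as2}
$f(0)-\inf f\le\Delta$.
\end{assumption}

We put $M(A)=\sum_{i\in A}M_i$, $M=M(\V)$, $\bar M=\max_iM_i$, $\mu_i=M_i/M$ and $\mu(A)=M(A)/M$.

An algorithm knows $\mathcal G$, the $M_i$, $\Delta$ and $\epsilon$, and may use shared randomness. In a round, every node sends arbitrary messages to its neighbors. Before and after each round, node $i$ may adaptively query the value and gradient of $f_i$ at any points. The \emph{round complexity} $\sR(\epsilon)$ is the least $R$ with the following property. In every dimension $d$ there is an algorithm with $R$ rounds and $e^{o(d)}$ queries in total such that, on every instance satisfying Assumptions~\ref{as1}--\ref{as2}, the output of each node is $\epsilon$-stationary with probability at least $1/2$.

Two quantities determine $\sR(\epsilon)$. For the first, let $\xi=(\xi_i)_{i\in\V}$ be a centered Gaussian vector with $\Var\xi_i\le1$, and let $\bar\xi=\sum_i\mu_i\xi_i$. Thus node $i$ holds the secret $\bar\xi$ plus a mask $\xi_i-\bar\xi$, and the masks have weighted sum zero. Define
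\begin{equation}
\delta(r)^2=\max_\xi\sum_{v\in\V}\mu_v\Var\big(\bar\xi\mid \xi_i,\ i\in\Ball(v,r)\big).
\end{equation}
The \emph{masking radius} $\rho$ is the least integer $r\ge0$ with $\delta(r)\le1/100$. Clearly $\delta$ is nonincreasing and $\rho\le D$.

For the second, take a nonempty $A\subseteq\V$ and define its shells and their weights by
\begin{equation}
\V_j^A=\{i:2^{j-1}<\dist(i,A)\le2^j\},\quad a_j^A=2^jM(\V_j^A),
\end{equation}
for $j\in\mathbb Z$. For a finitely supported sequence $a\ge0$, let
\begin{equation}\label{K}
\K(a)=\max_{m\ge1}\ \max_{I_1,\dots,I_{2^{m-1}}}\ \min_b\|a_{I_b}\|,
\end{equation}
where the $I_b$ are disjoint intervals of length $m$. In words, $m$ adjacent scales add up in $\ell_2$ only if there are exponentially many such groups. The functional $\K$ is monotone, homogeneous and shift invariant, and $\max_ja_j\le\K(a)\le\sum_ja_j$. Finally, set
\begin{equation}\label{W}
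\sW=M\rho+\max_{A:\,\mu(A)\ge1/4}\K(a^A).
\end{equation}
We have $0<\sW\le3MD$. The quantity produced by the two-group argument is
\begin{equation}
\sS=\max_{\emptyset\ne A,B\subseteq\V}\dist(A,B)\min\{M(A),M(B)\}.
\end{equation}

\section{ALGORITHM DEVELOPMENT}\label{sec:alg}
PHT runs gradient tracking \cite{next} on a set of \emph{hosts} that can average quickly. Every node reports gradients to nearby hosts, with a correction for the delay.

\subsection{Design of the Communication Acceleration Scheme}
The hosts are obtained from the failure of masking at radius $\rho$.

\begin{lemma}\label{hosts}
There are a probability vector $\pi$ with support $\mathcal C\subseteq\V$, a matrix $P\in\R^{\mathcal C\times\mathcal C}$, a set $A$ with $\mu(A)\ge1/4$, and numbers $\theta_{iv}\ge0$ for $i\in\V$, $v\in\mathcal C$, such that:
\begin{itemize}
\item[(i)] $P_{uv}=0$ if $\dist(u,v)>\rho$, $P\one=\one$, $\pi\tr P=\pi\tr$, and $\|Px\|_\pi\le\|x\|_\pi/25$ whenever $\pi\tr x=0$;
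\item[(ii)] $\sum_v\theta_{iv}=1$, $\sum_i\theta_{iv}M_i\le16\pi_vM$, and $\theta_{iv}=0$ if $\dist(i,v)>\dist(i,A)$.
\end{itemize}
\end{lemma}

Host $v$ is responsible for the fraction $\theta_{iv}$ of $f_i$, and a multiplication by $P$ takes $\rho$ rounds. The entries of $P$ may be negative, as in the averaging matrices of Xiao and Boyd \cite{xiao}. Approximation of the averaging projection by local matrices has also been studied in coarse geometry \cite{klvz}.

\subsection{Delay Compensation Mechanism}
Suppose that node $i$ answers with a delay of $\tau_i$ iterations. For a sequence $x=(x^k)_{k\in\mathbb Z}$, define
\begin{align}
\hat x_i^k&=2x^{k-\tau_i}-x^{k-2\tau_i},\label{pred}\\
G_i^k[x]&=\nabla f_i(\hat x_i^k)+\nabla f_i(x^{k-\tau_i})-\nabla f_i(\hat x_i^{k-\tau_i}).\label{est}
\end{align}
This estimate of $\nabla f_i(x^k)$ uses only iterates with index at most $k-\tau_i$. It has two ingredients.
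\begin{itemize}
\item \textbf{Prediction} \eqref{pred}: The error of node $i$ is then caused mainly by motion at time scale $\tau_i$. Linear prediction of iterates is used against pipeline delays in \cite{kosson}.
\item \textbf{Correction} \eqref{est}: Adding back an earlier prediction error removes the slowly varying part of the error, as in optimistic online learning \cite{rakhlin}.
\end{itemize}

\subsection{Distributed Implementation}
Choose $h\in\{2^n:n\in\mathbb Z\}$ with $2\sW/M\le h<4\sW/M$. With $A$ from Lemma~\ref{hosts}, put $\tau_i=1$ for $i\in A$ and $\tau_i=\max\{1,2^{j+1}/h\}$ for $i\in\V_j^A$.

\begin{algorithm}[h]
\caption{PHT}
\begin{algorithmic}[1]
\STATE \textbf{Parameters:} stepsize $\alpha>0$ and horizon $K$.
\STATE \textbf{Initialization:} The nodes flood the vectors $\nabla f_i(0)$. Each host $v$ sets $x_v^k=0$ for $k\le0$ and $z_v^0=\nabla f(0)$.
\FOR{$k=0,\dots,K-1$}
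\STATE Host $v$ forms $g_v^k=\pi_v^{-1}\sum_i\theta_{iv}G_i^k[x_v]$.
\STATE If $k\ge1$, it sets $z_v^k=\sum_uP_{vu}(z_u^{k-1}+g_u^k-g_u^{k-1})$.
\STATE It sets $x_v^{k+1}=\sum_uP_{vu}(x_u^k-\alpha z_u^k)$.
\STATE It sends $x_v^{k+1}$ to each $i$ with $\theta_{iv}>0$, which replies with $G_i^{k+1+\tau_i}[x_v]$.
\ENDFOR
\STATE The nodes flood the iterates, form $\bar x^k=\sum_v\pi_vx_v^k$, and flood all $\nabla f_i(\bar x^k)$. They output the $\bar x^k$ with the smallest $\|\nabla f(\bar x^k)\|$.
\end{algorithmic}
\end{algorithm}

Iteration $k$ starts $\lceil kh\rceil$ rounds after the initialization. This schedule is feasible. Consecutive starts are at least $\lfloor h\rfloor\ge2\rho$ rounds apart, which suffices for Lines 5 and 6. Starts $k-\tau_i$ and $k$ are at least $\lfloor\tau_ih\rfloor\ge2\dist(i,A)$ rounds apart, which suffices for the round trip in Line 7. For $k\le\tau_i$, the estimate is the known vector $\nabla f_i(0)$. Hence PHT uses at most $\lceil Kh\rceil+3D$ rounds and $\mathcal O(N^2K)$ queries.

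\section{CONVERGENCE ANALYSIS}\label{sec:conv}
The triangle inequality bounds the effect of the delays by a multiple of $\sum_iM_i\tau_i$. The next lemma replaces this sum by $\K$.

\begin{lemma}\label{delay}
Suppose Assumption~\ref{as1} holds. Let $\mathcal U\subseteq\V$, let $\tau_i\in\{1,2,4,\dots\}$, and put $b_j=2^jM(\{i\in\mathcal U:\tau_i=2^j\})$. If $x$ has finitely many nonzero increments, then
\[
\sum_k\Big\|\sum_{i\in\mathcal U}\big(G_i^k[x]-\nabla f_i(x^k)\big)\Big\|^2\!\le C\K(b)^2\sum_k\|x^{k+1}-x^k\|^2 .
\]
\end{lemma}

Consequently, PHT can use a stepsize of the same order as centralized gradient descent.

\begin{theorem}\label{upper}
Suppose Assumptions~\ref{as1}--\ref{as2} hold. With $\alpha=c/M$ for a suitable universal $c$, PHT satisfies
\[
\frac1K\sum_{k<K}\|\nabla f(\bar x^k)\|^2\le\frac{CM\Delta}{K}.
\]
Hence $\sR(\epsilon)\le C(\sW\Delta/\epsilon+D)$.
\end{theorem}

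We next show that both terms of $\sW$ are unavoidable. In the first hard instance, the descent direction of each stage is shared among the nodes under zero-sum masks.

\begin{lemma}\label{masklb}
$\sR(\epsilon)\ge c\max\{M\rho,\sS\}\Delta/\epsilon-D$.
\end{lemma}

In the second, the iterate must follow a path that turns unpredictably at many scales at once.

\begin{lemma}\label{scalelb}
If $\mu(A)\ge1/4$, then $\sR(\epsilon)\ge c\,\K(a^A)\Delta/\epsilon-CD$.
\end{lemma}

Theorem~\ref{upper} and Lemmas~\ref{masklb}--\ref{scalelb} immediately give the main result.

\begin{theorem}\label{main}
In the model of Section~\ref{sec:problem}, for every connected undirected graph with $N\ge2$ and all $M_1,\dots,M_N,\Delta,\epsilon>0$,
\begin{equation}
c\,\frac{\sW\Delta}{\epsilon}-CD\ \le\ \sR(\epsilon)\ \le\ C\,\frac{\sW\Delta}{\epsilon}+CD .
\end{equation}
\end{theorem}

The following proposition relates $\sW$ to the earlier parameters.

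\begin{proposition}\label{compare}
We have
\[
c(M\rho+\sS)\le\sW\le M\rho+C\sS\sqrt{\log\log(D+16)} .
\]
Moreover, let $L\succeq0$ be symmetric with null space spanned by $\one$ and with $L_{uv}=0$ for $\dist(u,v)>1$. If $\gamma$ is the ratio of its largest to its smallest nonzero eigenvalue, then $\sW\le CN\bar M\sqrt\gamma$.
\end{proposition}

\section{EXAMPLES}\label{sec:ex}
The bound $N\bar M\sqrt\gamma$ can be very loose. For two equal cliques joined by an edge and equal $M_i$, we have $\sW\le9M$, whereas the graph Laplacian has $\sqrt\gamma=\Theta(N)$. The next two examples show that each term of \eqref{W} can exceed $\sS$ by an unbounded factor.

\begin{proposition}\label{path}
On the path $1,\dots,N$ with $M_i=i^{-2}$, we have $\sS\le1$, $M\rho\le C$ and $\sW=\Theta(\sqrt{\log\log N})$ as $N\to\infty$.
\end{proposition}

So the iterated logarithm in Proposition~\ref{compare} is a property of the problem. On this path the weighted median distance $\min_v\sum_iM_i\dist(i,v)$ has order $\log N$, so it is not the right parameter either.

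\begin{proposition}\label{expander}
For every $r$ there is a connected graph in which every set $U$ of at most half the nodes has at least $|U|/2$ outside neighbors, and for which equal $M_i$ give $\sS\le2M$ and $\rho>r$.
\end{proposition}

On these graphs all large groups of nodes are close to each other, and optimization is nevertheless slow. The construction uses a sparse noise graph. Such graphs were used by Louis, Raghavendra and Vempala \cite{lrv} in their study of vertex expansion.

\section{CONCLUSIONS}\label{sec:concl}
For gradient oracles in high dimension and unrestricted messages, we have determined the round complexity of smooth nonconvex optimization on every connected undirected network, up to universal constants and an additive diameter term. It is governed by the radius up to which masks can hide an average and by the distribution of smoothness over distance scales. Masks enter here as the obstacle to acceleration, and we claim no privacy guarantee for PHT. PHT also needs to know the graph and may send long messages. The complexity under a bandwidth limit is not settled by our results.

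\section{APPENDIX}

\subsection{Proof of Lemma~\ref{hosts}}
\textbf{(i)} Call $Q\in\R^{N\times N}$ local if $Q_{uv}=0$ for $\dist(u,v)>\rho$, and put
$E_Q=(Q-\one\mu\tr)\tr\diag(\mu)(Q-\one\mu\tr)$.
Gaussian conditional expectations are linear, so
\[
\delta(\rho)^2=\max_{\Sigma\succeq0,\ \Sigma_{ii}\le1}\ \min_{Q\text{ local}}\operatorname{trace}(\Sigma E_Q).
\]
The objective is convex in $Q$ and linear in $\Sigma$, which ranges over a compact convex set. By the minimax theorem, some local $Q$ has $\operatorname{trace}(\Sigma E_Q)\le90^{-2}$ for all feasible $\Sigma$. Semidefinite duality then gives $\nu\ge0$ with $E_Q\preceq\diag(\nu)$ and $\sum_i\nu_i\le90^{-2}$.

The set $\mathcal C_0=\{i:\nu_i\le\mu_i/900\}$ has $\mu(\mathcal C_0)\ge8/9$. Let $S$ be the symmetric part of the $\mathcal C_0\times\mathcal C_0$ block of $\diag(\mu)^{1/2}Q\diag(\mu)^{-1/2}$, and let $e=(\sqrt{\mu_i})_{i\in\mathcal C_0}$. Then $\|S-ee\tr\|\le1/30$. By Weyl's inequality, the largest eigenvalue $\lambda$ of $S$ exceeds $5/6$, and the others have modulus at most $1/30$. Thus a unit eigenvector $\phi$ for $\lambda$ satisfies $\|S-\lambda\phi\phi\tr\|\le\lambda/25$.

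Set $\pi_v=\phi_v^2$, and $P_{uv}=S_{uv}\phi_v/(\lambda\phi_u)$ on the support $\mathcal C$ of $\phi$. Restricting $S$ to $\mathcal C$ preserves both $S\phi=\lambda\phi$ and the last norm bound. This gives (i).

\textbf{(ii)} Since $\|\lambda\phi-\langle e,\phi\rangle e\|\le1/30$, the sine of the angle between $e$ and $\phi$ is at most $1/25$. Hence $\|e-t\phi\|\le1/25$ for $t=\langle e,\phi\rangle\in[-1,1]$. A node of $\mathcal C_0$ with $\pi_i<\mu_i/4$ contributes at least $\mu_i/4$ to $\|e-t\phi\|^2$. Therefore $\mathcal C_1=\{v\in\mathcal C:\pi_v\ge\mu_v/4\}$ has $\mu(\mathcal C_1)\ge8/9-4/625>1/2$.

Give each $v\in\mathcal C_1$ the capacity $4\mu_v\le16\pi_v$. The total capacity exceeds $2$. Process the nodes $i$ in turn, always pouring the remaining part of the mass $\mu_i$ into a nearest member of $\mathcal C_1$ that is not yet full. Let $\theta_{iv}\mu_i$ be the mass sent to $v$, and let $A$ be the set of members that never fill. Full members have total $\mu$-mass at most $1/4$, so $\mu(A)\ge1/4$. Since $A$ was always available, no mass of $i$ travels farther than $\dist(i,A)$. \hfill$\blacksquare$

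\subsection{Proof of Lemma~\ref{delay}}
We use a Littlewood--Paley decomposition. Let $V^2=\sum_k\|x^{k+1}-x^k\|^2$ and $\K=\K(b)$. For $j\ge0$, put
\[
p_j^k=b_j^{-1}\sum_{i\in\mathcal U:\,\tau_i=2^j}\big(\nabla f_i(x^k)-\nabla f_i(\hat x_i^k)\big),
\]
with $p_j=0$ if $b_j=0$. These sequences are finitely supported. Up to sign, the error at time $k$ is $\sum_jb_j(p_j^k-p_j^{k-2^j})$. Let $\tilde p_j(\omega)=\sum_kp_j^ke^{\mathrm ik\omega}$, and use normalized measure on $[-\pi,\pi]$. On the band $\Omega_l=\{\pi2^{-l-1}<|\omega|\le\pi2^{-l}\}$, $l\ge0$,
\begin{equation}\label{band}
|1-e^{\mathrm i\omega}|\ge2^{-l},\qquad |1-e^{\mathrm i2^j\omega}|\le\min\{2,\pi2^{j-l}\}.
\end{equation}

Smoothness gives two bounds on $p_j$. First, $\|p_j^k\|\le2^{-j}\|x^k-2x^{k-2^j}+x^{k-2^{j+1}}\|$. The sequence on the right is obtained from the increments of $x$ by a Fourier multiplier of modulus $2^{-j}|1-e^{\mathrm i2^j\omega}|^2/|1-e^{\mathrm i\omega}|$. This is at most $10\cdot2^{-|j-l|}$ on $\Omega_l$, so Parseval's identity yields
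\begin{equation}\label{sq}
\sum_j\|\tilde p_j\|_{L^2}^2\le CV^2 .
\end{equation}
Second, the increments of $p_j$ have $\ell_2$ norm at most $4\cdot2^{-j}V$. By \eqref{band},
\begin{equation}\label{hf}
\|\tilde p_j\|_{L^2(\Omega_l)}\le4\cdot2^{l-j}V .
\end{equation}

Let $m_l\in\{1,2,\dots,\infty\}$ be maximal with $\sum_{l\le j<l+m_l}b_j^2\le\K^2$. Fewer than $m2^{m-1}$ indices $l$ have $m_l=m-1$. Otherwise, $2^{m-1}$ of them would be congruent modulo $m$ and would start disjoint intervals of length $m$ with norm greater than $\K$, contradicting \eqref{K}. Hence
\begin{equation}\label{kraft}
\sum_l4^{-m_l}\le\sum_{m\ge2}m2^{1-m}=3 .
\end{equation}

On $\Omega_l$, split the transformed error $\sum_jb_j(1-e^{\mathrm i2^j\omega})\tilde p_j$ at $j=l+m_l$. By \eqref{band} and $b_j\le\K$,
\[
\sum_{j<l+m_l}b_j^2|1-e^{\mathrm i2^j\omega}|^2\le(\pi^2/3+4)\K^2 .
\]
By Cauchy--Schwarz and \eqref{sq}, the lower parts have total $L^2$ norm at most $C\K V$. By \eqref{hf}, the upper part has $L^2(\Omega_l)$ norm at most $16\K V2^{-m_l}$. Squaring, summing over $l$ and using \eqref{kraft} completes the proof. \hfill$\blacksquare$

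\subsection{Proof of Theorem~\ref{upper}}
Bars denote $\pi$-averages. By Lemma~\ref{hosts} and induction,
\[
\bar z^k=\sum_{i,v}\theta_{iv}G_i^k[x_v],\qquad\bar x^{k+1}=\bar x^k-\alpha\bar z^k .
\]
Define
\begin{align*}
V^2&=\sum_{k<K}\|\bar x^{k+1}-\bar x^k\|^2,& X^2&=\sum_{k\le K}\|x^k-\bar x^k\|_\pi^2,\\
E^2&=\sum_{k<K}\|\bar z^k-\nabla f(\bar x^k)\|^2,& Z^2&=\sum_{k<K}\|z^k-\bar z^k\|_\pi^2,
\end{align*}
with all sums starting at $k=0$.

The map $x\mapsto G_i[x]$ is causal, commutes with time shifts, and is $7M_i$-Lipschitz in $\ell_2$. The increments of $(x_v)_v$ have $\pi$-weighted $\ell_2$ norm at most $V+2X$. By Lemma~\ref{hosts}(ii), those of $(g_v)_v$ have norm at most $112M(V+2X)$. Lemma~\ref{hosts}(i) now gives
\[
25Z\le Z+112M(V+2X),\qquad25X\le X+\alpha Z .
\]
If $\alpha M\le1$, these inequalities imply $X\le V$.

Replacing every $x_v$ by $\bar x$ changes $(\bar z^k)_{k<K}$ by at most $112MX$ in $\ell_2$. Extend $\bar x$ by a constant after time $K$, and apply Lemma~\ref{delay} twice. For the nodes with $\tau_i=1$, we have $\K(b)\le M$. For the others, $b$ is dominated by a shift of $2a^A/h$, so $\K(b)\le2\sW/h\le M$. Hence $E\le C_1MV$ for a universal $C_1$.

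Take $\alpha=1/((2C_1+1)M)$. Since $f$ is $M$-smooth,
\[
-\Delta\le f(\bar x^K)-f(0)\le-\frac{V^2}\alpha+EV+\frac M2V^2\le-\frac{V^2}{2\alpha}.
\]
Thus $V^2\le2\alpha\Delta$, and
\[
\sum_{k<K}\|\nabla f(\bar x^k)\|^2\le(V/\alpha+E)^2\le5\Delta/\alpha .
\]
Finally take $K=\lceil5\Delta/(\alpha\epsilon)\rceil$ and use $h<4\sW/M\le12D$. \hfill$\blacksquare$

\subsection{Tools for the Lower Bounds}
Both constructions use the ideas of Carmon et al.\ \cite{carmon}: coordinates that are revealed one after another, hidden random directions, and a map that tames large queries.

Fix $\kappa=1/200$ and a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $\Psi(t)=\int_{-\infty}^t\psi$, so that $t-1\le\Psi(t)\le\max\{t,0\}$. The map
\[
\Pi(x)=\big(\|x\|-\Psi(\|x\|-3)\big)\,x/\|x\|,\qquad\Pi(0)=0,
\]
is the identity for $\|x\|\le3$. It is $1$-Lipschitz, satisfies $\|\Pi(x)\|\le4$, and has second derivative bounded by $C$ in every dimension.

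\begin{lemma}\label{reduction}
Fix $\beta>0$ and integers $T\ge1$, $R\ge0$. Suppose that for infinitely many $d$ there are random functions $h_i$ on $\R^d$ with sum $H$, $\sigma$-fields $\F_{i,\tau}$, and $\F_{i,\tau}$-measurable random functions $h_{i,\tau}$, for $0\le\tau\le R$, such that with $\eta=e^{-\Omega(d)}$:
\begin{itemize}
\item[(a)] with probability at least $1-\eta$, each $h_i$ is $CM_i/\beta$-smooth and $H(0)-\inf H\le CT$;
\item[(b)] $\F_{v,\tau}\subseteq\F_{i,\tau+1}$ whenever $\dist(i,v)\le1$;
\item[(c)] for all $i,\tau$ and each fixed $x$, with conditional probability at least $1-\eta$ given $\F_{i,\tau}$, we have $h_i=h_{i,\tau}$ near $x$ and $\|\nabla H(x)\|>\kappa/4$.
\end{itemize}
Then $T\le c\beta\Delta/\epsilon$ implies $\sR(\epsilon)>R$, where $c$ depends only on $C$.
\end{lemma}

\emph{Proof:} Put $f_i(x)=(\beta/C)\lambda^2h_i(x/\lambda)$ with $\lambda=4C\sqrt\epsilon/(\beta\kappa)$. On the event in (a), Assumption~\ref{as1} holds and the gap is at most $16C^2T\epsilon/(\beta\kappa^2)\le\Delta$. A point $x$ is $\epsilon$-stationary exactly when $\|\nabla H(x/\lambda)\|\le\kappa/4$.

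Take an algorithm with $R$ rounds and $Q=e^{o(d)}$ queries, enforce these limits on all inputs, and fix its random seed. Run it with a substitute oracle that answers from the rescaled $h_{i,\tau}$ at node $i$ after $\tau$ rounds. By (b) and induction, all queries and outputs of node $i$ at that time are $\F_{i,\tau}$-measurable. By (c), with probability at least $1-(Q+N)\eta$, all answers agree with the true oracle and no output is $\epsilon$-stationary. On this event the true run coincides with the substitute run. So the success probability tends to $0$, whereas a valid algorithm would succeed with probability at least $(1-\eta)/2$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{masklb}}
Suppose we have $\beta>0$, an integer $1\le r\le D$, probability vectors $p,p'$ with $p_i,p_i'\le M_i/\beta$, and a centered Gaussian vector $\zeta$ with $\Var\zeta_i\le p_i^2$ and
\begin{equation}\label{hide}
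\Var\Big(\sum_i\zeta_i\ \Big|\ \zeta_i,\ i\in\Ball(v,r-1)\Big)\ge\kappa^2\quad\text{if }p'_v>0 .
\end{equation}
We will show that $\sR(\epsilon)\ge r\lfloor c\beta\Delta/\epsilon\rfloor$. This implies the lemma by the following two choices.

If $\rho\ge1$, let $\xi$ attain $\delta(\rho-1)>2\kappa$. The nodes whose conditional variance is at least $\kappa^2$ form a set $B$ with $\mu(B)\ge\kappa^2$. Take $r=\rho$, $p=\mu$, $\zeta_i=\mu_i\xi_i$, $\beta=M(B)$, and let $p'$ be $\mu$ conditioned on $B$.

If $A,B$ attain $\sS$, let $p$ and $p'$ be $\mu$ conditioned on $A$ and on $B$. Take $r=\dist(A,B)$, $\beta=\min\{M(A),M(B)\}$, and $\zeta=Yp$ with $Y$ standard Gaussian.

\textbf{(i) Construction.} For $s=1,\dots,T$, draw vectors $\zeta_{i,s}\in\R^n$ whose coordinates are independent copies of $\zeta/\sqrt n$, and draw $k_s\sim\mathcal N(0,I/n)$, all independently. Put $u_s=\sum_i\zeta_{i,s}$ and $\chi(x)=1-\psi(4\|x\|/\kappa-1)$. On blocks $y_s,z_s\in\R^n$, define
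\begin{align*}
h_i=\sum_{s=1}^T\Big\{&\frac{p_i}2\big(\|y_s\|^2+\|z_s\|^2\big)\\
&-\chi(z_{s-1}-k_{s-1})\big(\langle\zeta_{i,s},\Pi(y_s)\rangle+8p_i\big)\\
&-p_i'\,\chi(y_s-u_s)\big(\langle k_s,\Pi(z_s)\rangle+8\big)\Big\},
\end{align*}
where $\chi(z_0-k_0)$ means $1$. With probability $1-e^{-\Omega(n)}$, all $\|\zeta_{i,s}\|\le2p_i$ and $\|k_s\|\le2$. Each block occurs in a bounded number of terms, so $h_i$ is then $C(p_i+p_i')$-smooth. Also $H(0)\le0$ and $H\ge-32T$. This is (a).

\textbf{(ii) Stationary points.} On the same event, suppose $\|\nabla H\|\le\kappa/4$ and $\chi(z_{s-1}-k_{s-1})=1$. If $\|y_s\|\ge3$, then $\chi(y_s-u_s)$ vanishes nearby and $\|\nabla_{y_s}H\|\ge3-2$, which is impossible. So $\Pi$ is the identity near $y_s$. Since $\chi$ is radially nonincreasing and $\langle k_s,\Pi(z_s)\rangle+8\ge0$, we get $\nabla_{y_s}H=\lambda(y_s-u_s)$ with $\lambda\ge1$. Hence $\|y_s-u_s\|\le\kappa/4$ and $\chi(y_s-u_s)=1$. The same argument applies next to $z_s$. By induction, $\|z_T-k_T\|\le\kappa/4$.

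\textbf{(iii) Information flow.} Let $R=rT-1$, and write $\tau=(s-1)r+\tau'$ with $0\le\tau'<r$. Let $\F_{i,\tau}$ be generated by all data of the stages before $s$ and by $\zeta_{v,s}$ for $v\in\Ball(i,\tau')$. Then (b) holds. Obtain $h_{i,\tau}$ from $h_i$ by deleting every term with a factor $\chi(y_t-u_t)$ or $\chi(z_t-k_t)$, $t\ge s$. This function is $\F_{i,\tau}$-measurable.

By \eqref{hide}, the center $u_t$ or $k_t$ of each nonzero deleted term is conditionally Gaussian with covariance $\sigma^2I/n$ for some $\sigma\ge\kappa$. The same holds for $k_T$. Such a vector lies within $\kappa/2$ of a fixed point with probability at most $e^{-cn}$. Thus, with conditional probability $1-e^{-\Omega(n)}$, we have $h_i=h_{i,\tau}$ near the given point and $\|z_T-k_T\|>\kappa/4$. By (ii), the latter implies $\|\nabla H\|>\kappa/4$ on the event in (i). The proof of Lemma~\ref{reduction} therefore applies, with the complement of that event added once to its union bound. We conclude that $\sR(\epsilon)\ge rT$ for $T=\lfloor c\beta\Delta/\epsilon\rfloor$. \hfill$\blacksquare$

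\subsection{Proof of Lemma~\ref{scalelb}}
Write $a=a^A$, $\V_j=\V_j^A$ and $\K=\K(a)$. Assume $\K>0$, and let $m$ attain \eqref{K}. Since $M(A)\ge M/4$, we have
\begin{equation}\label{aS}
a_j\le8\sS\ \text{ for all }j,\qquad\K\le8\sqrt m\,\sS .
\end{equation}
By Lemma~\ref{masklb}, we may assume that $m$ exceeds a large universal constant.

\textbf{(i) Parameters.} Put $n=2^{m-2}$ and keep the highest $n$ of the $2n$ intervals. Inside each, choose an interval of length at most $\lceil m/3\rceil$ on which $a$ has norm at least $\K/\sqrt3$. Call these $I_1,\dots,I_n$ in increasing order, and let $l_b=\min I_b$. The lowest discarded interval contains an index $j\le l_1-(n-1)m$ with $2^jM\ge a_j\ge\K/\sqrt m$. Hence $2^{l_1}M\ge n^6\K$.

From now on, $j$ ranges over the indices in the $I_b$ with $a_j>0$, and $b$ denotes the interval containing $j$. Set
\begin{gather*}
\nu=n^42^{-l_1},\quad L_j=\nu2^j,\quad\Lambda_b=\nu2^{l_b},\quad\hat a_j=a_j/\|a_{I_b}\|,\\
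F_j=\frac{\hat a_j^2}{\sqrt n},\quad v_j=\frac{\max\{\hat a_j,m^{-1/2}\}}{\sqrt n},\quad\ell_j=v_jL_j .
\end{gather*}
The $L_j$ and $\Lambda_b$ are integers with $n^4\le\Lambda_b\le L_j\le2\nu D$. Since $2^{\lceil m/3\rceil}\le\sqrt n$,
\begin{equation}\label{par}
\sum_{j\in I_b}F_j=\frac1{\sqrt n},\qquad\sum_jv_j^2\le2,\qquad\frac{\Lambda_b}n\le\ell_j\le\Lambda_b .
\end{equation}
With $\beta=\nu\K$, we also have
\begin{equation}\label{budget}
n^2\le4M(A)/\beta,\qquad F_j/\ell_j\le\sqrt3\,M(\V_j)/\beta .
\end{equation}
Let $T=\lfloor c\beta\Delta/\epsilon\rfloor$. We will prove $\sR(\epsilon)\ge T/(4\nu)-D$, which suffices because $1/\nu\le2D$. We may assume $T>4\nu D$.

\textbf{(ii) Construction.} We first use scalar variables of four kinds:
\begin{itemize}
\item a \emph{clock} $s$;
\item \emph{ticks} $u_t$, $1\le t\le T$, with the convention $u_t=0$ for $t>T$;
\item \emph{keys} $k_{j,p}$, $1\le p\le T/L_j$;
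\item \emph{answers} $y_{b,q}$, $1\le q\le\lceil T/\Lambda_b\rceil$.
\end{itemize}
Ticks reveal keys on $A$, keys reveal answers on the shells, and answers reveal later ticks on $A$. The clock drags all keys along simultaneously, which is cheap because $\sum_jv_j^2\le2$. Define
\begin{align*}
\Theta(t)&=\Psi(t+1)-\Psi(t),\qquad\varphi(t)=\psi(t+2)-\psi(t),\\
\Phi(t)&=\Psi(t+3)-\Psi(t-4),\\
\vartheta_{j,p}(s)&=v_j\big[\Psi(s-pL_j)-\Psi(s-(p+1)L_j)\big],\\
g_t&=\psi\Big(\psi(u_t-1)+\psi(u_{t+1}-1)\\
&\qquad\quad+\sum_b\psi\big(y_{b,\lceil t/\Lambda_b\rceil}/\sqrt{\Lambda_b}-1\big)\Big).
\end{align*}
Note that $0\le\Phi\le7$, $0\le\Phi'\le1$, and $\Phi'=1$ on $[-2,4]$. Also $\varphi=1$ on $[-1,0]$ and $\varphi=0$ outside $(-2,1)$. The set $A$ will hold
\begin{align*}
H_A={}&-s+2\sum_{t\ge1}\big(1-\psi(u_t-2)\big)\Theta(s-t)\\
&+\sum_{t=1}^T\big[\Psi(-u_t-1)-g_t\Phi(u_t)\big]\\
&+\sum_{j,p}\big[\Psi(-k_{j,p}-1)-\psi(u_{pL_j}-1)\Phi(k_{j,p})\big]\\
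&+\sum_{j,p}\Psi\big(\vartheta_{j,p}(s)-\Psi(k_{j,p}-1)\big)\\
&+2\sum_{b,q}\Psi\big(|y_{b,q}|-2\sqrt{\Lambda_b}\big).
\end{align*}
With $p(j,q)=\lfloor q\Lambda_b/L_j\rfloor-3$, the shell $\V_j$ will hold
\begin{align*}
H_j=-F_j\ell_j\sum_q\ &\psi\big(2k_{j,p(j,q)}/\ell_j-1\big)\,\varphi(s/\Lambda_b-q)\\
&\times\big[\Phi(y_{b,q}/\ell_j)-\Phi(0)\big],
\end{align*}
where the first factor means $1$ if $p(j,q)\le0$. Let $H^\circ=H_A+\sum_jH_j$.

\textbf{(iii) Smoothness and gap.} At most three terms of $H_j$ are nonzero at any point, and each varies on length scales at least $\ell_j/2$. Hence $H_j$ is $CF_j/\ell_j$-smooth.

The $t$-th term in the second line of $H_A$ has Hessian norm at most $Cn$ as a function of $u_t$, $u_{t+1}$ and the $n$ scaled answers $y_{b,q}/\sqrt{\Lambda_b}$. Each answer occurs in at most $\Lambda_b$ terms, so this line is $Cn$-smooth. In the third line, each tick occurs in at most $nm$ terms. In the first and fourth lines, each variable other than $s$ occurs once, and at most $Cnm$ terms depend on $s$ near a given point. The last line is separable. Thus $H_A$ is $Cn^2$-smooth.

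We have $H^\circ(0)=0$. The first line of $H_A$ is at least $-s+2\Psi(s-T)\ge-T-1$. There are at most $T$ keys, and $\sum_jF_j\ell_j\le\max_jL_j\le T$. Therefore $\inf H^\circ\ge-CT$.

\textbf{(iv) If $u_T<2$, then $\|\nabla H^\circ\|>1/4$.} Suppose that $u_T<2$ and $\|\nabla H^\circ\|\le1/4$.

\emph{The answers are small.} If $|y_{b,q}|\ge3\sqrt{\Lambda_b}$, the derivative of $H_A$ in this variable has modulus $2$, while the shells contribute at most $n^{-1/2}$. So all $|y_{b,q}|<3\sqrt{\Lambda_b}$, and $|y_{b,q}|/\ell_j\le3/n$ by \eqref{par}. It follows that $H_j$ is locally linear in the answers, and that its gradient in the other variables has norm at most $CF_j/n$. These norms sum to at most $C/\sqrt n\le1/12$. Hence
\begin{equation}\label{third}
\|\nabla_{s,u,k}H_A\|\le1/3 .
\end{equation}

\emph{The raised ticks form an initial segment.} Every term of $H_A$ is nonincreasing in every tick and every key. If $g_t=1$ and $u_t\le4$, the second line gives $\partial_{u_t}H_A\le-1$. By \eqref{third}, $g_t=1$ therefore forces $u_t>4$. Now $g_t=1$ whenever $u_t\ge2$ or $u_{t+1}\ge2$. So there is $0\le t^*<T$ such that $u_t>4$ for $t\le t^*$ and $u_t<2$ for $t>t^*$. In the same way, the third line gives $k_{j,p}>4$ whenever $pL_j\le t^*$.

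\emph{The clock is at the end of this segment.} Put $\sigma_{j,p}=\psi(\vartheta_{j,p}(s)-\Psi(k_{j,p}-1))$. Telescoping the first line gives
\[
\partial_sH_A=-1+2\psi(s-t^*)+\sum_{j,p}\vartheta_{j,p}'(s)\sigma_{j,p}.
\]
The last sum is nonnegative, so $s<t^*+1$. Every key with $pL_j<s$ thus exceeds $4$, and the fourth line gives $\sigma_{j,p}\le|\partial_{k_{j,p}}H_A|$ for it. The other keys have $\vartheta'_{j,p}(s)=0$. Since $\sum_p\vartheta_{j,p}'\le v_j$, Cauchy--Schwarz with \eqref{par} and \eqref{third} bounds the sum by $\sqrt2/3$. Hence $\psi(s-t^*)>0$, and $t^*<s<t^*+1$. Moreover, for $pL_j<s$ we have $\sigma_{j,p}<1$, which implies $k_{j,p}>\vartheta_{j,p}(s)$.

\emph{The current answers have a large gradient.} Let $t=t^*+1$, fix $b$, and put $q=\lceil t/\Lambda_b\rceil$. Since $u_t<2$, we have $g_t<1$. Thus $y_{b,q}<2\sqrt{\Lambda_b}$, and so $\partial_{y_{b,q}}H_A\le0$. Also $(q-1)\Lambda_b<s<q\Lambda_b$, so $\varphi(s/\Lambda_b-q)=1$. For $j\in I_b$ with $p=p(j,q)\ge1$,
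\[
(p+1)L_j+1\le(q-1)\Lambda_b<s ,
\]
and therefore $k_{j,p}>\vartheta_{j,p}(s)=\ell_j$. So the first factor in the $q$-th term of $H_j$ equals $1$ for every $j\in I_b$. By \eqref{par}, $\partial_{y_{b,q}}H^\circ\le-n^{-1/2}$. This holds for $n$ different variables, so $\|\nabla H^\circ\|\ge1$, a contradiction.

\textbf{(v) Information flow.} Let $d_i=\dist(i,A)$. Give each variable other than $s$ a \emph{release time} at node $i$:
\begin{align*}
u_t&:\quad t/(4\nu)-D+d_i,\\
k_{j,p}&:\quad pL_j/(4\nu)-D+d_i,\\
y_{b,q}&:\quad q\Lambda_b/(4\nu)-D-d_i .
\end{align*}
These times differ by at most $1$ between neighbors. Call a variable \emph{hidden} at $(i,\tau)$, $\tau\ge0$, if its release time at $i$ exceeds $\tau$. We claim that, on the open set where all hidden variables lie in $(-1,1)$, the function held by $i$ does not depend on them.

Let $i\in A$. If $u_t$ is hidden, so are all variables in $g_t$, and $g_t=0$. If $k_{j,p}$ is hidden, so is $u_{pL_j}$, and the coefficient of $\Phi(k_{j,p})$ vanishes. Every other occurrence of a tick, key or answer in $H_A$ is through a function that is constant on $(-1,1)$.

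Let $i\in\V_j$. A hidden key makes its terms in $H_j$ vanish, because $\ell_j\ge2$. For $p=p(j,q)$, we have
\[
(q\Lambda_b-pL_j)/(4\nu)<2^j<2d_i .
\]
If $p\ge1$, this shows that $k_{j,p}$ is hidden whenever $y_{b,q}$ is. If $p\le0$, it shows that $y_{b,q}$ has a negative release time and is never hidden. The claim follows.

\textbf{(vi) Random embedding.} All partial derivatives of $H_A$, the $H_j$ and $H^\circ$ are bounded in modulus by some $B$. Take $R_0\ge2B$ so large that, for every variable $w\ne s$, $|w|>R_0$ implies $w\,\partial_wH^\circ\ge0$. This is possible because the formulas in (ii) give, for large $|w|$, a derivative equal to $0$ or of the sign of $w$. Replace each $w\ne s$ by $\langle e_w,R_0\Pi(x_w/R_0)\rangle$, where $x_w\in\R^{d'}$ is a new block and the $e_w$ are independent uniform unit vectors. Add $\frac12\sum_w\max\{\|x_w\|-2R_0,0\}^2$ to $H_A$. Divide $H_A$ among the nodes of $A$, and $H_j$ among those of $\V_j$, in proportion to $M_i$. Give all other nodes the zero function. This defines the $h_i$ and their sum $H$.

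The substitution increases smoothness constants by at most $CB/R_0$, and the added term is $1$-smooth. For large $R_0$, condition (a) of Lemma~\ref{reduction} therefore follows from (iii) and \eqref{budget}.

Next, $\|\nabla_{x_w}H\|\ge\frac12|\partial_wH^\circ|$. Indeed, if $\|x_w\|>3R_0$, the left side is at least $R_0-B\ge B$. Otherwise $\nabla_{x_w}H=(\partial_wH^\circ)e_w+\lambda x_w$, where $\lambda\ge0$ and $\lambda=0$ for $\|x_w\|\le2R_0$. If $\lambda>0$ and $|w|\le R_0$, the lines of $e_w$ and $x_w$ form an angle of at least $60^\circ$. If $|w|>R_0$, the two summands have a nonnegative inner product. The bound holds in each case. By (iv), $|u_T|<1$ implies $\|\nabla H\|>1/8$.

Let $\F_{i,\tau}$ be generated by the $e_w$ that are not hidden at $(i,\tau)$, so that (b) holds. Obtain $h_{i,\tau}$ by setting the hidden scalar variables to $0$ and keeping the added term. For a fixed point, a hidden variable has modulus at least $1$ with conditional probability at most $2e^{-d'/(32R_0^2)}$. For $\tau<T/(4\nu)-D$, the tick $u_T$ is hidden at every node. Together with (v), this gives (c), and Lemma~\ref{reduction} yields $\sR(\epsilon)\ge T/(4\nu)-D$. \hfill$\blacksquare$

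\subsection{Proof of Proposition~\ref{compare}}
Letting $\epsilon\to0$ in Lemma~\ref{masklb} and Theorem~\ref{upper} gives $\sS\le C\sW$. At most $\log_2D+2$ shells are nonempty, so a positive value in \eqref{K} requires $2^{m-1}\le\log_2D+2$. With \eqref{aS}, this proves the first claim.

Raising every $M_i$ to $\bar M$ enlarges the problem class. By Theorem~\ref{main}, it therefore suffices to prove the second claim for equal $M_i$. For every $t\ge0$, a rescaled Chebyshev polynomial $q_t$ of degree at most $t$ satisfies $\|q_t(L)-\one\one\tr/N\|\le2e^{-t/\sqrt\gamma}$. Using $q_t(L)\xi$ as a predictor shows that $\delta(t)\le2e^{-t/\sqrt\gamma}$, so $\rho\le C\sqrt\gamma$. For $t=\lfloor2^{j-1}\rfloor$, the $A\times\V_j^A$ block of $q_t(L)$ is zero. Hence $\mu(A)\mu(\V_j^A)\le4e^{-2t/\sqrt\gamma}$, and $\sum_ja_j^A\le CM\sqrt\gamma$ whenever $\mu(A)\ge1/4$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{path}}
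Here $1\le M<2$ and $M(\{i>r\})\le1/r$. Of two sets at distance $r\ge1$, one lies in $\{i>r\}$, so $\sS\le1$. A node $v\le r$ has all nodes $i\le r$ in its ball of radius $r$. Hence $\delta(r)^2\le r^{-2}+r^{-1}$ and $\rho\le C$. Proposition~\ref{compare} gives the upper bound on $\sW$.

For $A=\{1\}$, we have $\mu(A)>1/2$ and $a_j^A\ge1/8$ whenever $1\le2^j<N$. Taking the largest $m$ with $m2^{m-1}\le\log_2N$ in \eqref{K} gives the lower bound. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{expander}}
\textbf{(i) A polynomial.} There are $p\in(0,1)$ and $g(t)=\sum_kg_kt^k$ with
\[
\sum_k|g_k|=1,\quad g_0\ge0.4,\quad g\big((1-p)^j\big)=0\ \ (0\le j\le r).
\]
To see this, let $k_0=1$, $k_i=\lceil i/p\rceil$ for $1\le i\le r$, and $\lambda_i=(1-p)^{k_i}$. As $p\to0$, we have $\lambda_i\to e^{-i}$. Lagrange interpolation gives weights with $\sum_iw_i\lambda_i^j=1$ for $0\le j\le r$, and $w\to(1,0,\dots,0)$. Normalize $1-\sum_iw_it^{k_i}$ for small $p$.

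\textbf{(ii) A random graph.} Label $N$ nodes by $x_u\in\{\pm1\}^n$, using each label equally often. Put $b=2\cdot200^{2+2/p}$. Join each pair $u,v$ independently with probability
\[
\frac bN\prod_{l=1}^n\big(1+(1-p)x_{u,l}x_{v,l}\big),
\]
which is at most $1$ for large $N$.

We use reverse hypercontractivity \cite{morss}: if $x,y$ are uniform on $\{\pm1\}^n$, with independent coordinate pairs of correlation $1-p$, and $U,U'$ have measure at least $\sigma$, then $\Pr(x\in U,\,y\in U')\ge\sigma^{2/p}$. A set of at least $N/100$ nodes has density at least $1/200$ on a set of labels of measure at least $1/200$. So two disjoint such sets span at least $2N$ edges in expectation, and span none with probability at most $e^{-2N}$. There are at most $3^N$ pairs of disjoint s. Thus, with probability tending to $1$, any two disjoint sets of at least $N/100$ nodes are joined by an edge.

Write $g_{uv}=g(\langle x_u,x_v\rangle/n)$, and call $v$ \emph{good} if $\sum_{u\in\Ball(v,r)}g_{uv}^2\le10^{-4}$. As $N\to\infty$, the labeled ball $\Ball(v,r)$ converges in law to $r$ generations of a Poisson($b$) branching process, in which a child flips each coordinate of its parent's label independently with probability $p/2$ (see \cite{bjr}). The law of the unlabeled tree does not depend on $n$. For a node $u$ in generation $j$, we have $\langle x_u,x_v\rangle/n\to(1-p)^j$ in probability as $n\to\infty$. Also $N^{-1}\sum_ug_{uv}$ depends only on $n$ and tends to $g_0$.

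Choosing first $n$ and then $N$ large, we can therefore fix a graph with the joining property, at least $0.9N$ good nodes, and $N^{-1}\sum_ug_{uv}\ge0.39$ for all $v$.

\textbf{(iii) Expansion.} Let $Z$ be a largest set with $|Z|\le0.6N$ and at most $|Z|/2$ outside neighbors. At least $0.1N$ nodes are neither in $Z$ nor adjacent to it, so $|Z|<N/100$. Delete $Z$. In the remaining graph, every nonempty set $U$ of at most half the nodes has more than $|U|/2$ outside neighbors, since otherwise $Z\cup U$ would contradict maximality. This graph is connected. Two sets of mass at least $t$ are within distance $2\log_{3/2}(1/t)$, so $\sS\le2M$. Moreover $\sum_u\mu_ug_{uv}\ge0.38$, and balls have only become smaller.

\textbf{(iv) Masks.} Let $\zeta_k$ be independent centered Gaussian fields with covariances $(\langle x_u,x_v\rangle/n)^k$, and let $\zeta'_u$ be further independent standard Gaussians. The variables
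\begin{align*}
\xi_u&=\frac1{\sqrt2}\Big(\zeta'_u+\sum_k|g_k|^{1/2}\zeta_k(u)\Big),\\
Y_v&=\sum_k\operatorname{sign}(g_k)|g_k|^{1/2}\zeta_k(v)
\end{align*}
have variance $1$, and $\Cov(\xi_u,Y_v)=g_{uv}/\sqrt2$.

For a good node $v$, let $e=\bar\xi-\sum_{u\in\Ball(v,r)}w_u\xi_u$ be the error of the best predictor. Then $\Var e\le1$, and the $\zeta'$-component of $e$ shows that $\|w-\mu\|^2\le2$. Hence $\|w\|\le3$ and
\[
\sqrt2\,\Cov(e,Y_v)\ge0.38-3\cdot0.01=0.35 .
\]
It follows that $\Var e\ge0.06$. The remaining good nodes have mass at least $0.89$, so $\delta(r)^2\ge0.05$ and $\rho>r$. \hfill$\blacksquare$

\end{document}
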